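# Noise-Induced Spatial Patterns without Fine-Tuning: Sharp Coherence Limits in the Linear Noise Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how regular a noise-induced spatial pattern can be when the reaction network is not tuned close to a deterministic instability. We use the linear noise approximation around a positive homogeneous equilibrium. Regularity is measured by the coherence $Q$, which is $2\pi$ times the largest number of wavelengths per decay length among the terms of the spatial covariance. Let $n$ be the number of species and $\kappa$ the ratio of the largest to the smallest diffusion coefficient. We first prove that $Q\le\sqrt{(1+\kappa)/2}$ if the equilibrium stays linearly stable under every rescaling of the concentrations and diffusion coefficients. If it stays stable under rescalings of relative size $\epsilon<1$, then $Q\le1+6\sqrt{n\kappa/\epsilon^3}$. The first bound is exact for every $\kappa$. The second has the optimal order in $\epsilon$ and $\kappa\ge2$, already with twelve species. The first bound is approached by an explicit six-species network whose positive equilibria are linearly stable for all parameter values. For large $\kappa$ and well separated time scales, its noise spectrum is arbitrarily sharp throughout parameter boxes of arbitrary relative width. This pattern arises from a resonance and oscillates in time. Time-averaged patterns, in contrast, satisfy $Q\le4n/(\pi\epsilon)$ for every $\kappa$.

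## 1. Introduction

Turing's mechanism [1] typically needs very different diffusion coefficients or carefully tuned kinetics (see [2]). Intrinsic noise has been proposed as a remedy, because it can sustain spatial structure around a stable homogeneous state [3], [4]. Such patterns have since been reported in engineered bacteria [5].

Hori and Hara [6] gave this phenomenon a control theoretic form. They showed that the spatial power spectrum is obtained from an $\mathcal H_2$ norm computation for a small feedback system, whose gain is a Laplacian eigenvalue. They attributed the peak of the spectrum to a branch of the root locus that passes near the imaginary axis. A least damped mode is also the starting point of the amplitude analysis in [7].

Most existing criteria ask whether the spectrum has a peak. By this criterion, noise-induced patterns occur well below the Turing threshold [3], [4], and even in some two-species systems with no Turing instability [8]. A peak, however, can be too broad to define a wavelength. In the standard models it becomes narrow as the instability is approached (see [9] for a recent study), and the need for tuning then returns. To our knowledge, it was not known whether this is unavoidable.

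Our goal is to settle this question for arbitrary mass-action networks, within the linear noise approximation (LNA). We bound the coherence $Q$ in terms of the diffusion ratio $\kappa$ and of the rescalings of concentrations and diffusion coefficients that preserve linear stability. Table 1 collects the bounds.

**Table 1. Upper bounds on the coherence for $n$ species**

| Stable under | Snapshot | Time average |
|---|---|---|
| all rescalings (Theorem 1) | $\sqrt{(1+\kappa)/2}$ | $1$ |
| rescalings of size $\epsilon<1$ (Theorem 2) | $1+\min\{6\sqrt{n\kappa/\epsilon^3},\ 12(\kappa-1)/\epsilon^2\}$ | $4n/(\pi\epsilon)$ |

High coherence therefore forces a nearby instability if $\kappa$ is bounded. It does so for every $\kappa$ if the pattern is time-averaged and $n$ is bounded. The snapshot bounds leave room for robust patterns at large $\kappa$, and we show that these exist. Theorem 3 gives a six-species network that has no linear instability at any positive equilibrium and approaches $\sqrt{(1+\kappa)/2}$. With well separated time scales, it produces arbitrarily sharp oscillatory patterns without tuning. Theorem 4 shows that the order $\sqrt{\kappa/\epsilon^3}$ is attained for $\kappa\ge2$.

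The method is to follow the root locus of [6] for complex gains. Poles of the spectrum occur only where two branches sum to zero. Since the perturbations are diagonal, stability under real parameter changes restricts where this can happen.

Section 2 defines the model, the coherence and the stability margin. Section 3 proves the upper bounds, and Section 4 constructs the extremal networks. Section 5 concludes.

## 2. Model description

This section recalls the spectrum derived in [6] and defines the two quantities to be compared.

### 2.1 Linear noise approximation

Consider $n\ge2$ species with reactions $y_r\to y_r'$ and mass-action rates $k_rx^{y_r}$. Let $x$ be a positive zero of $f(x)=\sum_rk_rx^{y_r}(y_r'-y_r)$, and define

$$K:=f'(x),\qquad B:=\sum_rk_rx^{y_r}(y_r'-y_r)(y_r'-y_r)^T,\qquad W:=\mathrm{diag}(x).$$

The diffusion matrix is $D:=\mathrm{diag}(d_1,\dots,d_n)>0$, and $\kappa:=d_{\max}/d_{\min}$.

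The LNA describes the fluctuations of the reaction-diffusion master equation when the voxel volume tends to infinity before time does [10], [11]. A spatial mode with Laplacian eigenvalue $-\mu$ obeys

$$d\eta=(K-\mu D)\eta\,dt+(B+2\mu DW)^{1/2}d\mathcal B(t),\tag{1}$$

where $\mathcal B$ is a standard Wiener process. On a chain with spacing $\ell$, the wavenumber $q$ has $\mu=4\ell^{-2}\sin^2(q\ell/2)$, which tends to $q^2$ as $\ell\to0$.

We assume that $K-\mu D$ is Hurwitz for all $\mu>0$. The spatial power spectrum $\Xi(\mu)$ of a snapshot then solves [6]

$$\mathcal L_\mu\Xi:=(K-\mu D)\Xi+\Xi(K-\mu D)^T=-B-2\mu DW.\tag{2}$$

The spectrum at zero temporal frequency, which describes long time averages [9], is

$$\Pi(\mu):=(K-\mu D)^{-1}(B+2\mu DW)(K-\mu D)^{-T}.$$

We regard $\mathcal L_\mu$ as an operator on complex symmetric matrices. By Cramer's rule, the entries of $\Xi$ are rational in $\mu$, of degree at most $n(n+1)/2$. The eigenvalues of $\mathcal L_\mu$ are the sums of two eigenvalues of $K-\mu D$, with repetition allowed. Hence

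$$\mu\text{ is a pole of }\Xi\quad\Longrightarrow\quad s_1+s_2=0\text{ for some eigenvalues }s_1,s_2\text{ of }K-\mu D.\tag{3}$$

### 2.2 Coherence

For a scalar or matrix rational function $F$, define

$$Q(F):=\max\left\{\frac{|\mathrm{Re}\,q|}{|\mathrm{Im}\,q|}:\ q\ne0,\ q^2\text{ is a pole of }F\right\},$$

with $Q(F):=0$ if there is no such pole. A pole with argument $\theta\in(-\pi,\pi]$ contributes $\cot(|\theta|/2)$. In particular, poles with $\mathrm{Re}\,\mu\le0$ contribute at most $1$.

On the line, a pole at $q^2$ adds to the spatial covariance a term with wavenumber $|\mathrm{Re}\,q|$ and decay rate $|\mathrm{Im}\,q|$. Thus $Q/2\pi$ counts wavelengths per decay length. The next proposition shows that $Q$ also limits the sharpness of the main peak.

**Proposition 1.** *Suppose $F=\Xi_{jj}$ is bounded on $(0,\infty)$. Then, for all $q>0$,*

$$\left|q\frac{d}{dq}F(q^2)\right|\le\frac{n(n+1)}2\,(2Q(F)+1)\sup_{\mu>0}F(\mu).$$

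**Proof.** By the inequality of Borwein and Erdélyi [12], a real rational function $G$ that is bounded on $\mathbb R$ satisfies $|G'(q)|\le\|G\|_\infty\sum_a2\,\mathrm{Im}\,a/|q-a|^2$. The sum is over its poles in the upper half-plane, with multiplicity. The function $G(q)=F(q^2)$ has at most $n(n+1)/2$ such poles. If $a$ has argument $\psi$, then $2q\,\mathrm{Im}\,a/|q-a|^2\le\cot(\psi/2)\le1+2Q(F)$. $\square$

### 2.3 Stability margin

Let $H=\mathrm{diag}(h_1,\dots,h_n)>0$. Replacing each $k_r$ by $k_rh^{-y_r}$ moves the equilibrium to $Hx$ and changes the Jacobian to $KH^{-1}$. Any conserved totals move with the equilibrium.

For $0<\epsilon<1$, we call the system **$\epsilon$-stable** if $KH^{-1}-\mu D'$ is Hurwitz for all $\mu>0$ and all diagonal $H,D'$ with

$$|h_j-1|\le\epsilon,\qquad|d_j'/d_j-1|\le\epsilon.$$

We call it **unconditionally stable** if this holds for all positive diagonal $H$ and $D'$. These rescalings are only some of the possible parameter changes, so upper bounds under these hypotheses also cover networks that tolerate all changes. A loss of stability may be of Turing type, of wave type, or spatially uniform.

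Define $p(z):=\det(\mathrm{diag}(z)-K)$ for $z\in\mathbb C^n$. Either stability property is equivalent to $p(z)\ne0$ at all points

$$z_j=h_j(s+\mu d_j'),\qquad\mathrm{Re}\,s\ge0,\quad\mu>0,\tag{4}$$

with $H,D'$ in the corresponding range. We call these points *admissible*.

## 3. Analysis of the coherence of noise-induced patterns

In this section we locate the eigenvalues of $K-\mu D$ for complex $\mu$ and apply (3). Rescaling $\mu$ does not change $Q$, so we set $d_{\min}=1$ and $d_{\max}=\kappa$.

### 3.1 Networks without instability

**Theorem 1.** *Suppose the system (1) is unconditionally stable. Then*

$$Q(\Xi)\le\sqrt{\frac{1+\kappa}2},\qquad Q(\Pi)\le1.$$

Here a point is admissible if its coordinates are all positive, all in the open first quadrant, or all in the open fourth quadrant. The following lemma enlarges this set. It reflects the convexity in Bochner's tube theorem [13], and we prove it directly.

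**Lemma 1.** *Under the assumption of Theorem 1, $p(z)\ne0$ whenever all $\mathrm{Re}\,z_j>0$ and $\max_j\arg z_j-\min_j\arg z_j<\pi/2$.*

**Proof.** Choose $\delta>0$ so small that the numbers $z_j-\delta=\rho_je^{i\phi_j}$ satisfy the same hypotheses. Let $\phi_-$ and $\phi_+$ be the least and the greatest of $0,\phi_1,\dots,\phi_n$. Then $\phi_+-\phi_-<\pi/2$, so we can choose

$$\alpha\in(-\phi_-,\pi/2-\phi_+),\qquad\beta\in(\phi_+,\pi/2+\phi_-).$$

For $0\le t\le1$, let $g_t(\nu)$ be the value of $p$ at the point with coordinates $\delta+\nu\rho_je^{it\phi_j}$. This is a polynomial of degree exactly $n$ in $\nu$.

The point is admissible when $\nu=0$, when $\arg\nu=\alpha$ and when $\arg\nu=-\beta$. Hence the number of zeros of $g_t$ in the sector $-\beta<\arg\nu<\alpha$ does not depend on $t$. For $t=0$, every $\nu$ in the sector gives an admissible point, so this number is zero. Therefore $p(z)=g_1(1)\ne0$. $\square$

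**Proof of Theorem 1.** Let $\mathrm{Re}\,\mu>0$. We claim that every eigenvalue $s$ of $K-\mu D$ satisfies

$$\mathrm{Re}\,s\le-\mathrm{Re}\,\mu\qquad\text{or}\qquad\left|s+\frac{\kappa+1}2\mu\right|\le\frac{\kappa-1}2|\mu|.\tag{5}$$

The numbers $z_j=s+\mu d_j$ lie on the segment from $s+\mu$ to $s+\kappa\mu$, and $p(z)=0$. If the first inequality fails, this segment lies in the open right half-plane. If the second fails, the origin is outside the closed disc having the segment as a diameter, so the segment subtends an angle less than $\pi/2$. By Lemma 1 the two cannot both fail.

Now let $\mu=|\mu|e^{i\theta}$ be a pole of $\Xi$ with $\mathrm{Re}\,\mu>0$, and take $s_1,s_2$ from (3). The half-plane and the disc in (5) are convex and do not contain $0$. So one of $s_1,s_2$ lies in the half-plane and the other in the disc. Taking real parts,

$$0\le-\cos\theta-\frac{\kappa+1}2\cos\theta+\frac{\kappa-1}2.$$

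Thus $\cos\theta\le(\kappa-1)/(\kappa+3)$, which is equivalent to $\cot^2(\theta/2)\le(1+\kappa)/2$.

Finally, $(\mu d_1,\dots,\mu d_n)$ is admissible for $\mathrm{Re}\,\mu>0$, so $\Pi$ has no pole there. $\square$

The bound depends neither on the size of the network nor on its noise matrix. For example, one full wavelength per decay length requires $\kappa\ge8\pi^2-1\approx78$. A pattern of this quality at a smaller ratio proves that the network loses stability at some other parameter values.

### 3.2 Networks with a finite margin

Networks that have a Turing instability are not unconditionally stable. The next theorem covers them as well.

**Theorem 2.** *Suppose the system (1) is $\epsilon$-stable, with $0<\epsilon<1$. Then*

$$Q(\Xi)\le1+\min\left\{\frac{12(\kappa-1)}{\epsilon^2},\ 6\sqrt{\frac{n\kappa}{\epsilon^3}}\right\},\qquad Q(\Pi)\le\frac{4n}{\pi\epsilon}.$$

Step 1 of the proof adapts the analytic discs of the edge-of-the-wedge theorem [14]. The factor of order $n$ between real and complex diagonal perturbations in Step 2 is familiar from Rump's work [15].

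**Proof.** Write $\mu=\mu_1(1+i\tau)$ with $\mu_1>0$, and put $a=\epsilon\mu_1/2$. The point

$$z_j=\mu_1d_j+h_j\sigma\qquad(|h_j-1|\le\epsilon/3,\ \ \mathrm{Re}\,\sigma\ge-a)\tag{6}$$

is admissible. Indeed, it has the form (4) with $s=\sigma+a$ and $d_j'=d_j/h_j-\epsilon/2$, and $|1/h_j-1|\le\epsilon/2$.

*Step 1: $K-\mu D$ has no imaginary eigenvalue if $6(\kappa-1)|\tau|\le\epsilon^2$.*

Put $b_j=\mu_1\tau(d_j-(\kappa+1)/2)$, so that $|b_j|\le\epsilon a/6$. We must show that $p$ does not vanish at $z_j=\mu_1d_j+i(\omega+b_j)$ for any real $\omega$. If $|\omega|\ge a$, this point has the form (6) with $\sigma=i\omega$.

If $|\omega|<a$, let $g_t(\zeta)$, for $0\le t\le1$, be the value of $p$ at

$$z_j=\mu_1d_j+a\zeta+it(1-\zeta^2)b_j.$$

On the circle $\zeta=e^{i\phi}$ we have $i(1-\zeta^2)=2\zeta\sin\phi$. The point then has the form (6) with $\sigma=a\zeta$ and $h_j=1+2tb_j\sin\phi/a$. So no $g_t$ vanishes on the unit circle. By (6), $g_0$ has no zero in the unit disc, and by the argument principle neither has $g_t$. Taking $\zeta=i\omega/a$ and $t=(1+\omega^2/a^2)^{-1}$ proves the claim.

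*Step 2: for real $w\ge-\epsilon$, every nonzero root $\nu$ of $P(\nu,w):=\det(\nu(wI+D)-K)$ satisfies $|\arg\nu|\ge\pi\epsilon/(2n)$.*

Suppose $Kv=\nu(wI+D)v$, with $v\ne0$ and $|\arg\nu|<\pi\epsilon/(2n)$. Write $\nu=\nu'+i\nu''$ and $v=v'+iv''$. By convexity of the tangent, $|\nu''|\le\epsilon\nu'\tan(\pi/2n)$.

The arguments of the nonzero $v_j$, taken modulo $\pi$, leave a gap of length at least $\pi/n$. Multiply $v$ by a unit scalar to centre this gap at $\pi/2$. Then $|v_j''|\le\cot(\pi/2n)|v_j'|$. The real part of the eigenvalue equation reads

$$Kv'=\nu'H(wI+D)v',\qquad h_j=1-\frac{\nu''v_j''}{\nu'v_j'},$$

where $h_j=1$ if $v_j=0$. Since $|h_j-1|\le\epsilon$, this gives a zero of $p$ of the form (4), with $s=\nu'(w+\epsilon)$ and $d_j'=d_j-\epsilon$. This is a contradiction.

The case $w=0$ gives $Q(\Pi)\le\cot(\pi\epsilon/4n)\le4n/(\pi\epsilon)$.

*Step 3: for $\mathrm{Re}\,w>-\epsilon$, every nonzero root of $P(\cdot,w)$ satisfies*

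$$|\arg\nu|\ge\frac\epsilon n\left(\frac\pi2-|\arg(w+\epsilon)|\right).\tag{7}$$

In this half-plane $P(\cdot,w)$ has degree $n$. It has no positive root, by (4) with $H=I$ and $D'=D-\epsilon I$. Outside a finite set $E$, the distinct nonzero roots are constant in number and locally holomorphic in $w$. The argument $\vartheta\in(0,2\pi)$ of each root is harmonic, and $|\arg\nu|=\min(\vartheta,2\pi-\vartheta)$. Hence the least value $u(w)$ of $|\arg\nu|$ is bounded, continuous and superharmonic outside $E$.

The real axis divides the half-plane into two quadrants, and the right side of (7) is bounded and harmonic in each. It is at most $u$ on the real axis by Step 2, and it vanishes on the line $\mathrm{Re}\,w=-\epsilon$. The minimum principle for bounded superharmonic functions allows finitely many exceptional boundary points [16, Theorem 3.6.9]. It gives (7) outside $E$, and continuity of the roots gives (7) on $E$.

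*Step 4: if $K-\mu D$ has an imaginary eigenvalue $i\mu_1\omega$, then $\tau^2\ge\epsilon^3/(8n\kappa)$.*

We may assume $\tau^2\le\epsilon^2/(6\kappa)$. By Step 1, $6\kappa|\tau|>\epsilon^2$. Also $|\omega|<3\kappa|\tau|/\epsilon$, since otherwise (6) applies with $\sigma=i\mu_1\omega$ and $h_j=1+\tau d_j/\omega$.

Put $w=i\omega/(1+i\tau)$. Then $P(\mu,w)=0$, $|\mathrm{Re}\,w|\le|\omega\tau|\le\epsilon/2$ and $|\mathrm{Im}\,w|\le|\omega|$. By (7),

$$|\tau|\ge|\arg\mu|\ge\frac\epsilon n\arctan\frac{\epsilon^2}{6\kappa|\tau|}\ge\frac{\pi\epsilon^3}{24n\kappa|\tau|},$$

which proves the claim.

By continuity from $\tau=0$, Steps 1 and 4 show that $K-\mu D$ is Hurwitz if $6(\kappa-1)|\tau|\le\epsilon^2$ or $\tau^2<\epsilon^3/(8n\kappa)$. By (3), $\Xi$ has no pole there. Any other pole with $\mu_1>0$ contributes at most $1+2/|\tau|$ to $Q(\Xi)$, and the theorem follows. $\square$

Theorem 2 makes precise the explanation by near-instability given in [6]. If $Q(\Xi)=Q>1$, stability is lost under a parameter change of relative size $O((n\kappa)^{1/3}(Q-1)^{-2/3})$, provided this quantity is small. When $Q$ is of order $\sqrt\kappa$, the theorem forces no nearby instability.

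## 4. Networks that attain the limits

This section shows that the snapshot bounds are sharp. The first construction also exhibits pattern formation that needs no instability.

### 4.1 Wavelength selection by resonance

Consider the network in Table 2. The pairs $(X_1,X_3)$ and $(X_2,X_4)$ can be read as the inactive and active forms of two self-activating enzymes. The first enzyme helps to activate the second, and the second deactivates the first. This subsystem drives Lotka's damped oscillator [17], formed by $X_5$ and $X_6$.

**Table 2. Reactions of the six-species network**

| | Reaction | Rate |
|---|---|---|
| $\mathcal R_1$ | $X_1+X_3\to2X_3$ | $k_1x_1x_3$ |
| $\mathcal R_2$ | $X_3+X_4\to X_1+X_4$ | $k_2x_3x_4$ |
| $\mathcal R_3$ | $X_2+X_3+X_4\to X_3+2X_4$ | $k_3x_2x_3x_4$ |
| $\mathcal R_4$ | $X_4\to X_2$ | $k_4x_4$ |
| $\mathcal R_5$ | $X_3\to X_3+X_5$ | $k_5x_3$ |
| $\mathcal R_6$ | $X_5+X_6\to2X_6$ | $k_6x_5x_6$ |
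| $\mathcal R_7$ | $X_6\to\emptyset$ | $k_7x_6$ |

The design combines known effects. Two conserved fields with nonreciprocal coupling can carry waves [18], and intrinsic noise sustains damped oscillations [19] and damped waves [20].

The totals $T_1=x_1+x_3$ and $T_2=x_2+x_4$ are conserved. A positive equilibrium satisfies

$$k_1x_1=k_2x_4,\qquad k_3x_2x_3=k_4,\qquad k_6x_5=k_7,\qquad k_7x_6=k_5x_3.\tag{8}$$

These equations reduce to $k_3(T_1-k_2x_4/k_1)(T_2-x_4)=k_4$. So a positive equilibrium exists exactly when $k_3T_1T_2>k_4$, and it is then unique.

**Theorem 3.** *The network in Table 2 has the following properties.*

*(i) For all rate constants, every positive equilibrium is unconditionally stable, and it is linearly stable to uniform perturbations that preserve the totals. On a finite connected graph of voxels, the deterministic model has no nonuniform positive steady state for any $D$.*

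*(ii) Fix $M\ge1$. Let each of the fifteen parameters lie anywhere within a factor $M$ of the values*

$$k_1=k_3=k_7=d_1=d_2=\delta^{-1},\qquad k_2=k_4=T_1=T_2=1,$$

$$d_3=d_4=d_5=d_6=\delta,\qquad k_5=\delta^{-2},\qquad k_6=\delta^2/(2M^6).$$

*There are $c,C,\delta_0>0$, depending only on $M$, with the following property. For $\delta<\delta_0$ there is $\mu_0\in[c,C]$ such that, with $\rho:=|\mu-\mu_0|/(\mu+\mu_0)$,*

$$\frac{\Xi_{66}(\mu)}{x_6^2}\le\frac C{\delta(\delta^2+\rho^2)}\ \text{ for all }\mu>0,\qquad\frac{\Xi_{66}(\mu)}{x_6^2}\ge\frac c{\delta^3}\ \text{ for }\rho\le\delta.\tag{9}$$

*Moreover, $Q(\Xi_{66})\ge c\sqrt\kappa$.*

*(iii) Let $d_1=d_2=\kappa\ge1$ and $d_3=\dots=d_6=1$. Then the supremum of $Q(\Xi_{66})$ over rate constants and totals equals $\sqrt{(1+\kappa)/2}$.*

**Proof.** We first compute the spectrum. Define

$$(a_1,\dots,a_6):=(k_1x_3,\ k_3x_3x_4,\ k_2x_4,\ k_4,\ k_6x_6,\ k_7),\qquad\omega_0^2:=a_5a_6.$$

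By (8), $a_1x_1=a_3x_3$, $a_2x_2=a_4x_4$ and $a_5x_5=a_6x_6$. With $\xi_j=\eta_j/x_j$ and $z_j=s+\mu d_j$, the system (1) becomes

$$\begin{aligned}z_1\xi_1&=-a_1(\xi_1-\xi_4)+\varphi_1,&z_3\xi_3&=a_3(\xi_1-\xi_4)+\varphi_3,\\z_2\xi_2&=-a_2(\xi_2+\xi_3)+\varphi_2,&z_4\xi_4&=a_4(\xi_2+\xi_3)+\varphi_4,\\z_5\xi_5&=a_5(\xi_3-\xi_5-\xi_6)+\varphi_5,&z_6\xi_6&=a_6\xi_5+\varphi_6.\end{aligned}$$

The white noise $\varphi_j$ has intensity $2(a_j+\mu d_j)/x_j$. Noises in different rows are independent. The cross intensities in the first two rows are $-2a_1/x_3$ and $-2a_2/x_4$. Put

$$Y_1:=\frac{a_3z_1}{z_1+a_1},\quad Y_2:=\frac{a_4z_2}{z_2+a_2},\quad\Delta:=z_3z_4+Y_1Y_2,\quad\Delta_0:=(z_5+a_5)z_6+\omega_0^2.$$

Then $p(z)=(z_1+a_1)(z_2+a_2)\Delta\Delta_0$. Eliminating $\xi_1$ and $\xi_2$ gives

$$z_3\xi_3+Y_1\xi_4=\varphi_3+\frac{a_3\varphi_1}{z_1+a_1},\qquad z_4\xi_4-Y_2\xi_3=\varphi_4+\frac{a_4\varphi_2}{z_2+a_2}.$$

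At $s=i\omega$, the right sides have spectral densities $2\,\mathrm{Re}(z_3+Y_1)/x_3$ and $2\,\mathrm{Re}(z_4+Y_2)/x_4$. So $\xi_3$ has the density

$$S=\frac2{|\Delta|^2}\left[\frac{|z_4|^2\,\mathrm{Re}(z_3+Y_1)}{x_3}+\frac{|Y_1|^2\,\mathrm{Re}(z_4+Y_2)}{x_4}\right].\tag{10}$$

Since $\Delta_0\xi_6=\omega_0^2\xi_3+a_6\varphi_5+(z_5+a_5)\varphi_6$, we have $\Xi_{66}/x_6^2=V+V_0$, where

$$V=\frac{\omega_0^4}\pi\int_0^\infty\frac{S\,d\omega}{|\Delta_0|^2},\qquad0\le V_0\le\frac4{\pi x_6}\int_0^\infty\frac{\omega_0^2(a_5+\mu d_5)+|z_5+a_5|^2(a_6+\mu d_6)}{|\Delta_0|^2}\,d\omega.\tag{11}$$

*Proof of (i).* We use the following *argument test*: a sum of nonzero numbers with arguments in $[0,\pi)$ is nonzero. At an admissible point we may assume, by conjugation, that all $z_j$ have arguments in $[0,\pi/2)$. The same then holds for $Y_1$ and $Y_2$, so $\Delta\Delta_0\ne0$. At $\mu=0$ the characteristic polynomial is

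$$s^2\,[(s+a_1)(s+a_2)+a_3a_4]\,(s^2+a_5s+\omega_0^2).$$

The factor $s^2$ comes from the two conservation laws, and the other factors are Hurwitz.

Now take a positive steady state on a graph with Laplacian $L\le0$. Then $c_1=d_1x_1+d_3x_3$ and $c_2=d_2x_2+d_4x_4$ are constant in space. Summing the equation for $x_4$ shows that $k_3x_2x_3\ge k_4$ in some voxel. Hence $k_3c_1c_2>k_4d_2d_3$, and by (8) there is a uniform positive equilibrium $x^*$ with the same $c_1,c_2$.

Write $u=x_3$, $v=x_4$ and $b(v)=k_3(c_2-d_4v)/d_2>0$. Then

$$d_3Lu=u\left[\frac{k_1d_3}{d_1}(u-u^*)+k_2(v-v^*)\right],\qquad d_4Lv=vb(v)\left[u^*-u+\frac{k_4}{b(v)}-\frac{k_4}{b(v^*)}\right].$$

Multiply these by the increasing functions $(u-u^*)/u$ and $k_2(v-v^*)/(vb(v))$, add them, and sum over the voxels. The left side is nonpositive. The right side is

$$\sum\left[\frac{k_1d_3}{d_1}(u-u^*)^2+k_2k_4(v-v^*)\left(\frac1{b(v)}-\frac1{b(v^*)}\right)\right],$$

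whose terms are nonnegative. So $u\equiv u^*$ and $v\equiv v^*$. The multipliers $1-x_j^*/x_j$ for $j=5,6$ give in the same way $\sum(x_5-x_5^*)^2/x_5\le0$. Thus $x_5$ is uniform, and so is $x_6$ by the equation for $x_5$.

*Proof of (ii).* All implied constants depend only on $M$. By (8), $x_3=T_1+O(\delta)$ and $x_4=T_2+O(\delta)$. Therefore

$$a_1,a_2,a_6,x_6\asymp\delta^{-1},\qquad a_3,a_4,\omega_0\asymp1,\qquad a_5\asymp\delta.$$

The choice of $k_6$ gives $\omega_0^2=k_5k_6x_3\le\frac34a_3a_4$ for small $\delta$. Define $\omega_1(\mu)>0$ by

$$\omega_1(\mu)^2:=Y_1Y_2\big|_{s=0}=\frac{a_3a_4\mu^2}{(\mu+a_1/d_1)(\mu+a_2/d_2)}.$$

This function increases from $0$ to $\sqrt{a_3a_4}$. Let $\mu_0$ solve $\omega_1(\mu_0)=\omega_0$. Then $\mu_0\asymp1$ and $|\omega_1(\mu)-\omega_0|\asymp\rho$.

Put $b=\delta\mu$ and $R^2=\omega_1^2+\mu^2d_3d_4$, so that $R\asymp\min(\mu,1)+b\lesssim\mu$. Let $Y_j^0\asymp\min(\mu,1)$ be the value of $Y_j$ at $s=0$. For $s=i\omega$ with $\omega\ge0$, the definition of $Y_j$ gives

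$$|Y_j-Y_j^0|\lesssim\delta\omega,\qquad0\le\mathrm{Re}\,Y_j-Y_j^0\lesssim\delta^2\omega^2.$$

Hence $\Delta=R^2-\omega^2+O(b\omega+\delta^2\omega^2)$. Also $\mathrm{Im}\,\Delta\ge\mathrm{Im}(z_3z_4)\gtrsim b\omega$. Using $\omega^2\le|R^2-\omega^2|+R\omega$ and $b\lesssim R$, we obtain

$$|\Delta|\asymp|R^2-\omega^2|+b\omega\asymp(\omega+R)(|\omega-R|+b).$$

The bracket in (10) is at most a constant times $(\omega+R)^2(R+\min(\delta\omega,\delta^2\omega^2))$. Treating $\omega\le2R$ and $\omega>2R$ separately, we find

$$S\lesssim\frac R{(\omega-R)^2+b^2}+\delta^2.$$

Next, $\Delta_0=R_0^2-\omega^2+i\gamma\omega$, where $R_0^2=\omega_0^2+(a_5+\mu d_5)\mu d_6$ and $\gamma=a_5+\mu(d_5+d_6)$. Here $R_0\asymp1+b$ and $\gamma\asymp\delta+b$, so

$$|\Delta_0|\asymp(\omega+R_0)(|\omega-R_0|+\gamma).$$

We insert these estimates in (11) and use the identity

$$\int_{\mathbb R}\frac{d\omega}{((\omega-R)^2+b^2)((\omega-R_0)^2+\gamma^2)}=\frac{\pi(b+\gamma)}{b\gamma\,((R-R_0)^2+(b+\gamma)^2)}.$$

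The result is

$$V\lesssim\frac{R}{b\,((R-R_0)^2+\gamma^2)}+\frac{\delta^2}\gamma,\qquad V_0\lesssim\frac{1+\delta b}\gamma\lesssim\frac1\delta.$$

Since $|R-\omega_1|+|R_0-\omega_0|\lesssim\gamma$, we have $|R-R_0|+\gamma\gtrsim\rho+\delta$. Together with $R/b\lesssim1/\delta$ and $\rho\le1$, this proves the upper bound in (9).

If $\rho\le\delta$ and $|\omega-\omega_0|\le\delta$, then $|\Delta|,|\Delta_0|\lesssim\delta$, and the bracket in (10) is bounded below. So $V\gtrsim\delta\cdot\delta^{-4}$, which is the lower bound.

By (9), $\Xi_{66}$ drops by a fixed fraction of its supremum within a distance $O(\delta)$ of $\mu_0$. Proposition 1 then gives $Q(\Xi_{66})\gtrsim1/\delta\asymp\sqrt\kappa$.

*Proof of (iii).* The upper bound follows from (i) and Theorem 1. By (8), any positive values of $a_1,\dots,a_6,x_3,x_4,x_6$ can be realized. Put $r=\sqrt{2/(1+\kappa)}$ and choose

$$a_1=a_2=a_6=\Lambda,\quad a_3=a_4=r\Lambda,\quad a_5=1/\Lambda,\quad x_3=x_4=1,\quad x_6=\Lambda^2.$$

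With $z=i\omega+\mu$ and $Y=Y_1=Y_2$, formula (10) becomes

$$S=\mathrm{Re}(z+Y)\left(|z+iY|^{-2}+|z-iY|^{-2}\right).$$

Fix $\mu>0$ and let $\Lambda\to\infty$. Then $Y\to r(i\omega+\kappa\mu)$ and $\Delta_0\to z^2+1$. For $\Lambda\ge1$ and $\omega\ge0$ we have

$$|z+iY|\ge\mathrm{Re}\,Y\ge\frac{r\kappa\mu}{1+\kappa\mu},\quad|z-iY|\ge\mu,\quad|Y|\le r|z_1|,\quad|\Delta_0|\ge c_\mu(1+\omega^2).$$

So $V_0\to0$, and dominated convergence applies to $V$.

The limit of $S$ is the spectral density of the autocovariance $A\,\mathrm{Re}\,e^{-\mu\chi|t|}$, where $\chi=(1+ir\kappa)/(1+ir)$ and $A=(1+r\kappa)/(1+r^2\kappa)$. The limiting filter has impulse response $e^{-\mu t}\sin t$. Its autocorrelation for $t\ge0$ is $e^{-\mu t}(\cos t+\mu\sin t)/(4\mu(1+\mu^2))$. Integrating the product of this autocorrelation and the autocovariance gives

$$\frac{\Xi_{66}(\mu)}{x_6^2}\to V_\infty(\mu)=\frac A{4(1+\mu^2)}\left[\frac{1+\beta}{1+\beta^2\mu^2}+\frac{1+\bar\beta}{1+\bar\beta^2\mu^2}\right],\qquad\beta:=1+\chi.$$

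Since $\mathrm{Re}\,\beta>0$, the two fractions either coincide or have different poles. Hence $V_\infty$ has a pole at

$$\mu_*=\frac i\beta=\frac r2\cdot\frac{1+ir}{1-ir}.$$

Its argument is $2\arctan r$, so it contributes $1/r$ to the coherence.

Finally, write $\Xi_{66}/x_6^2=N_\Lambda/E_\Lambda$ in lowest terms. Both degrees are at most $21$. Normalize the joint coefficient vector to unit length and pass to a convergent subsequence. The limits satisfy $N=V_\infty E$, so $E\not\equiv0$ and $E(\mu_*)=0$. By Hurwitz's theorem, poles of $\Xi_{66}$ converge to $\mu_*$. The supremum is therefore at least $1/r$. $\square$

The mechanism can be read from the proof. Intrinsic noise excites weakly damped waves of all lengths in the enzyme subsystem, with frequency close to $\omega_1(\mu)$. The oscillator passes only frequencies near $\omega_0$, and so it selects the wavelength with $\omega_1(\mu)=\omega_0$. The two frequencies cross transversally. A change of parameters therefore moves the peak but does not broaden it beyond $O(\delta)$.

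**Remark 1.** The decay rates of the modes do not determine this wavelength. In the setting of (ii), let $d_5=d_6$ and multiply $k_5$ and $k_7$ by a common factor, staying inside the box. Among the $a_j$, only $a_6$ changes, and the peak moves. The roots of $\Delta$ are unchanged, and those of $\Delta_0$ keep the real part $-a_5/2-\mu d_5$. So no eigenvalue changes its real part at any $\mu>0$. $\square$

**Remark 2.** The pattern oscillates with frequency close to $\omega_0$. This is unavoidable, because $Q(\Pi)\le1$ by Theorem 1. Part (ii) also needs widely separated time scales, although it needs no precise relation between parameters. $\square$

### 4.2 Optimality of the exponent of the margin

At an ordinary Turing threshold, a double root of $\det(K-\mu D)$ splits, which gives coherence of order $\epsilon^{-1/2}$. The next theorem shows that the larger order in Theorem 2 does occur.

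**Theorem 4.** *There is an absolute constant $c>0$ with the following property. For every $\kappa\ge2$ and $0<\epsilon<1$, some $\epsilon$-stable mass-action system with at most twelve species and diffusion ratio $\kappa$ satisfies*

$$Q(\Xi)\ge c\sqrt{\kappa/\epsilon^3}.$$

The idea is that two species whose effects nearly cancel act as one species with a much larger or much smaller diffusion coefficient.

**Proof.** By Theorem 3, we may assume that $\epsilon$ is below an absolute constant. Put

$$\alpha=100\epsilon,\quad\kappa'=\kappa-1+\alpha,\quad m=\kappa'\mu,\quad\gamma=\frac{\kappa\alpha}{\kappa'^2},\quad g=1000\kappa\alpha,\quad\omega_*^2=\frac{2\alpha^2}g.$$

Then $\alpha/\kappa\le\gamma\le4\alpha/\kappa$ and $\omega_*\asymp\sqrt\gamma$.

*Step 1: an auxiliary system.* For $0<\sigma\le1$, define a real $6\times6$ matrix $K_0$ by

$$K_0\xi=\begin{pmatrix}\xi_1+\xi_2\\\xi_2-\alpha^2\xi_1-\frac g{32\sigma}(\xi_1-\xi_3-\xi_4)\\(\xi_1-\xi_3)/32\\(\xi_1-\xi_3-\xi_4)/\sigma\\\xi_1-\gamma\xi_5-\omega_*\xi_6\\\omega_*\xi_5-\gamma\xi_6\end{pmatrix}.$$

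Elimination gives $\det(\mathrm{diag}(Z)-K_0)=P_1P_2/(32\sigma)$, where

$$P_1=[(Z_1-1)(Z_2-1)+\alpha^2](1+32Z_3)(1+\sigma Z_4)+gZ_3Z_4,$$

$$P_2=(Z_5+\gamma)(Z_6+\gamma)+\omega_*^2.$$

We claim that, for small $\sigma$, the product $P_1P_2$ does not vanish at the points

$$Z_j=u_j\alpha s+v_jm\quad(j=1,2),\qquad Z_j=u_js+v_j\gamma m\quad(j\ge3),\tag{12}$$

where $\mathrm{Re}\,s\ge0$, $m\ge0$, $u_j,v_j\in[\frac12,2]$ and $|v_1-1|,|v_2-1|\le\alpha/8$.

The argument test applies to $P_2$. For $m\ge2$ it also applies to $P_1/((1+32Z_3)(1+\sigma Z_4))$. For $0\le m\le2$, put $e_j=v_jm-1$ for $j=1,2$, so that $|e_1-e_2|\le\alpha/2$ and $|e_j|\le5/4$. Write the bracket in $P_1$ as $t_0+t_1s+t_2s^2$. Then

$$t_0\ge\tfrac12(e_1^2+e_2^2)+\tfrac78\alpha^2,\qquad|t_1|\le2\alpha(|e_1|+|e_2|)\le\min(4t_0,5\alpha),\qquad0<t_2\le4\alpha^2.$$

Put $\gamma_j=v_j\gamma m$, which is at most $1/32$ for small $\epsilon$. Then $1+32Z_3=l_0+l_1s$ with $l_0\in[1,2]$ and $l_1\in[16,64]$. At $\sigma=0$, $P_1$ is a cubic $\sum_kc_ks^k$ with

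$$0<c_3\le256\alpha^2,\qquad c_2\ge g/4-320\alpha\ge180\alpha,$$

$$c_1\ge8t_0+g\gamma_4/2,\qquad0<c_0\le2t_0+g\gamma_4/32.$$

So $c_1c_2>c_0c_3$. For small $\sigma>0$, $P_1$ is a quartic with positive coefficients and $c_4=O(\sigma)$. By compactness, the Routh–Hurwitz inequality $c_3(c_1c_2-c_0c_3)>c_1^2c_4$ holds for all these $m,u_j,v_j$ once $\sigma$ is small. This proves the claim, and we fix such a $\sigma$.

*Step 2: realization with diffusion ratio $\kappa$.* Give each $\xi_j$ a partner $\hat\xi_j$, and define a $12\times12$ matrix $K$ by

$$\dot\xi_j=\lambda_j^{-1}(K_0\xi)_j+b_j\Lambda(\xi_j-\hat\xi_j),\qquad\dot{\hat\xi}_j=\Lambda(\xi_j-\hat\xi_j).$$

The constants and diffusion coefficients are

$$(d_j,\hat d_j,b_j,\lambda_j)=\begin{cases}(\kappa,\ 1,\ 1-\alpha,\ 1),&j=1,2,\\(1,\ \kappa,\ (1-\alpha)/\kappa,\ \kappa/\kappa'),&j\ge3.\end{cases}$$

After the partners are eliminated, $p(z,\hat z)$ is a nonzero constant times $P_1P_2\prod_j(\hat z_j+\Lambda)$, evaluated at

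$$Z_j=\lambda_j\left(z_j-b_j\frac{\Lambda\hat z_j}{\Lambda+\hat z_j}\right).$$

At an admissible point, the coefficients of $s$ and $\mu$ in $z_j$ and $\hat z_j$ have relative errors at most $\epsilon$ and $3\epsilon$. For $\Lambda=\infty$, the $Z_j$ therefore have the form (12). Indeed, $|u_j-1|\le0.02$ and $|v_j-1|\le9\epsilon$ for $j=1,2$, while $|u_j-1|\le3\epsilon$ and $|v_j-1|\le0.06$ for $j\ge3$.

In particular, both coefficients of $z_j-b_j\hat z_j$ are positive and bounded away from zero. So there is $\vartheta<1$ with $b_j|\hat z_j|\le\vartheta|z_j|$ at all admissible points. It follows that $|Z_j|\ge(1-\vartheta)|z_j|$ for every $\Lambda$.

Hence $\mathrm{diag}(Z)-K_0$ is invertible when $|s|+\mu$ exceeds a constant independent of $\Lambda$. On the remaining compact set, with $\mu=0$ included, the $Z_j$ converge uniformly as $\Lambda\to\infty$. By Step 1, $(K,D)$ is $\epsilon$-stable for large $\Lambda$.

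*Step 3: the resonance.* Take the unperturbed parameters, and let $m=1+\alpha w$ with complex $|w|\le2$. For $\Lambda=\infty$, $P_2$ has the simple root $s_2=-i\omega_*-\gamma(1+m)$. At $s=-s_2$ we have $Z_3=Z_4=i\omega_*(1+O(\sqrt\gamma))$, and so

$$\frac{P_1}{\alpha^2(1+32Z_3)(1+\sigma Z_4)}=(w-s_2)^2+1-2+O(\sqrt\gamma)=w^2-1+O(\sqrt\gamma),$$

with absolute constants. For large finite $\Lambda$, the root $s_2$ persists as a holomorphic function of $w$, and the same estimate holds. Rouché's theorem gives a zero $w=1+O(\sqrt\gamma)$. At the corresponding $\mu_*$, the matrix $K-\mu_*D$ has the eigenvalues $\pm s_2$, and

$$|\arg\mu_*|=O(\alpha\sqrt\gamma)=O\big(\sqrt{\epsilon^3/\kappa}\big).$$

*Step 4: the reactions.* The vector field $f_i(x)=x_i\sum_jK_{ij}(x_j-1)$ has Jacobian $K$ at $x=(1,\dots,1)$. It is of mass-action type, since each monomial is produced by a reaction that creates or removes one $X_i$.

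The operator $\mathcal L_{\mu_*}$ is singular, so $\mathcal L_\mu^{-1}$ has a pole at $\mu_*$. The matrices $yy^T$, where $y$ is the complex $X_i$ or $X_i+X_j$, span the symmetric matrices. So $\mathcal L_\mu^{-1}(yy^T)$ has this pole for some such $y$. If $\Xi$ lacks the pole, add the reactions $y\to2y$ and $y\to\emptyset$ with unit rate constants. They leave $f$ unchanged and add $2yy^T$ to $B$. In either case $\mu_*$ is a pole of $\Xi$, and $Q(\Xi)\ge\cot(|\arg\mu_*|/2)$ gives the result. $\square$

**Remark 3.** Theorem 4 concerns the margin of Section 2.3 and a pole of the matrix $\Xi$. It does not estimate the weight of that pole. Theorem 3 is stronger in both respects: all parameters may vary, and the peak dominates the spectrum of one species. $\square$

## 5. Conclusion

Within the LNA, we have determined how much spatial coherence intrinsic noise can create at a given distance from instability. For unconditionally stable networks, the exact limit is $\sqrt{(1+\kappa)/2}$. For $\epsilon$-stable networks with $\kappa\ge2$ and at most $n$ species, where $n\ge12$ is fixed, the limit has order $\sqrt{\kappa/\epsilon^3}$. In networks of bounded size, highly coherent time-averaged patterns always require fine-tuning. Highly coherent oscillatory patterns do not, provided that the diffusion ratio is large.

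We have not determined the optimal dependence on $n$ in Theorem 2. Nor have we estimated the voxel volume at which the LNA becomes accurate for the networks of Section 4.
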